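\documentclass[draftclsnofoot,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\nil}{\varnothing}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Entr}{H}
\DeclareMathOperator{\Info}{I}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Guessing Based on Compressed and Uncompressed Side Information:\\ The Exponent Is Not Computable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A memoryless source sequence is guessed from a helper's rate-limited message and from a correlated sequence that only the guesser sees. For every rational $\rho>0$, and with the finite alphabets part of the input, no algorithm approximates the optimal exponent of the $\rho$-th guessing moment to within any additive constant. This holds for exact guessing when the helper observes a noisy version of the source, and for guessing under a general distortion function when it observes the source itself. The reliability function of Wyner--Ziv coding, for general finite alphabets and distortion functions, is likewise not computable.
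\end{abstract}

\begin{IEEEkeywords}
Computability, Guessing, Reliability Function, Side Information, Wyner--Ziv Coding.
\end{IEEEkeywords}

\section{Introduction}

The problem studied here is to guessing what the Wyner--Ziv problem \cite{WZ} is to lossy source coding. In both, a rate-limited description is combined with side information that its author has not seen. Wyner and Ziv found that such side information leaves the rate-distortion function in single-letter form. We show that its effect on the guessing exponent is altogether different.

In the problem of Massey \cite{Massey} and Ar{\i}kan \cite{Arikan}, a guesser submits candidates for a sequence $X^n$ until it hits the right one. If the components of $X^n$ are independent and identically distributed (IID), then the least $\rho$-th moment of the number of guesses has exponent $\rho\Entr_{1/(1+\rho)}(X)$, where $\Entr_{1/(1+\rho)}$ is the R\'enyi entropy. Suppose now that a helper first sends the guesser $nR$ bits. This model can be enriched in three ways:
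\begin{enumerate}
\item \emph{Indirect help.} The helper observes a correlated sequence $Y^n$ in place of $X^n$.
\item \emph{Distortion.} A guess succeeds if it is within distortion $D$ of $X^n$, as in \cite{AM}.
\item \emph{Side information.} The guesser observes a correlated sequence $Z^n$ that the helper does not.
\end{enumerate}
Graczyk, Lapidoth, Merhav, and Pfister \cite{GLMP} gave a single-letter formula for the exponent when the first two features are present. With the third feature alone, it follows from \cite{BHL,BLP} that the exponent is $\rho\max\{\Entr_{1/(1+\rho)}(X\mid Z)-R,0\}$, where the conditional entropy is Arimoto's. Every combination not covered by these two results contains the third feature together with one of the others.

We show that all these remaining combinations are uncomputable. For every rational $\rho>0$, no algorithm that takes the finite alphabets, the source law, the rate, and (in the lossy case) the distortion function and level as input approximates the exponent to within any fixed additive constant (Theorems~\ref{thm:exact} and~\ref{thm:lossy}). Hence the formula of \cite{GLMP} has no extension to a guesser with side information that is valid for all finite sources and can be evaluated. In terms of the application proposed there, one cannot in general compute the resilience of a password against an attacker who holds one correlated password and $nR$ bits about another.

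The construction also applies to the reliability function of Wyner--Ziv coding, i.e., to the best exponent of the excess-distortion probability. Kelly and Wagner \cite{KW} derived single-letter upper and lower bounds on it, which meet in special cases. Theorem~\ref{thm:wz} shows that, for general finite alphabets and distortion functions, no computable bounds can close the gap.

K\"orner \cite{Korner} raised the question of what a single-letter characterization is and whether one always exists. Undecidability has since been established for network coding \cite{Li}, for almost entropic vectors \cite{Yashfe}, and for linear information inequalities \cite{Chen}. Closest to this work are two results that also exclude approximation. Xiao \cite{Xiao} treats the quantum capacity, and Wydaeghe \cite{Wyd} treats Gaussian networks and reviews similar results on discrete relay and interference channels. Both rest on the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY} or on its refinement to permutations \cite{BCLV,BCV}. We too start from \cite{BCLV,BCV}. From \cite{Xiao} we take the idea of letting the permutations act on the positions of a block and of detecting them by revealing random subsets of positions.

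Those results concern first-order limits. Our setting has one encoder, one decoder, and a classical IID source, and its first-order limit has a single-letter formula. The difficulty enters through atypical sequences: on large alphabets, nature acts like an adversary that decides, letter by letter, what the guesser knows and what it must find. If the adversary made the same choice at every letter, the helper would face several decoders at once, as in index coding \cite{BBJK}. But the adversary can mix its choices, and this breaks codes that link different letters. The main new step is to enlarge the source so that mixing favors the guesser, without opening a shortcut for the helper.

\section{Problem Statement and Notation}

Let $\{(X_i,Y_i,Z_i)\}_{i=1}^n$ be IID according to a probability mass function (PMF) $P_{XYZ}$ on a finite set $\set X\times\set Y\times\set Z$. A helper $f_n\colon\set Y^n\to\{0,1\}^{\lfloor nR\rfloor}$ produces the message $M=f_n(Y^n)$. A guessing strategy $\set G_n$ orders $\set X^n$ as a function of $(M,Z^n)$, and $G_n$ denotes the position of $X^n$ in this order. Given $\rho>0$, the exponent of exact guessing is
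\begin{equation}\label{eq:E}
\sE(R)\triangleq\limsup_{n\to\infty}\frac1n\log\Big(\min_{f_n}\min_{\set G_n}\E[G_n^\rho]\Big).
\end{equation}
Logarithms are binary, and $[1:n]\triangleq\{1,\ldots,n\}$.

In lossy guessing we are also given a finite set $\hat{\set X}$, a function $d\colon\set X\times\hat{\set X}\to\mathbb R_{\ge0}$, and a level $D\ge\max_x\min_{\hat x}d(x,\hat x)$. The strategy orders $\hat{\set X}^n$, and $G_n$ is the position of the first $\hat x^n$ with
\begin{equation}
\bar d(X^n,\hat x^n)\triangleq\frac1n\sum_{i=1}^nd(X_i,\hat x_i)\le D.
\end{equation}
The resulting exponent \eqref{eq:E} is denoted $\sE(R,D)$. For $Y=X$, the Wyner--Ziv reliability function is
\begin{equation}
\sF(R,D)\triangleq\limsup_{n\to\infty}-\frac1n\log\Big(\min_{f_n}\min_{\varphi_n}\Pr\big[\bar d\big(X^n,\varphi_n(M,Z^n)\big)>D\big]\Big),
\end{equation}
where $\varphi_n$ takes values in $\hat{\set X}^n$. Every bound that we prove also holds with $\liminf$ in place of $\limsup$.

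An algorithm \emph{distinguishes} two conditions if, on every input that satisfies one of them, it halts and reports which. The alphabets are always part of the input.

\begin{theorem}\label{thm:exact}
Fix rational numbers $\rho,\Delta>0$. No algorithm, given a strictly positive rational PMF $P_{XYZ}$, a positive integer $R$, and a rational number $E_0$, distinguishes $\sE(R)\le E_0$ from $\sE(R)\ge E_0+\Delta$.
\end{theorem}

\begin{theorem}\label{thm:lossy}
Fix rational numbers $\rho,\Delta>0$, and let $Y=X$. No algorithm, given a strictly positive rational PMF $P_{XZ}$, an integer-valued distortion function, and positive integers $R$ and $D$, distinguishes $\sE(R,D)=0$ from $\sE(R,D)\ge\Delta$.
\end{theorem}

\begin{theorem}\label{thm:wz}
Fix a rational number $\Delta>0$. No algorithm, given the data of Theorem~\ref{thm:lossy} and a rational number $F_0$, distinguishes $\sF(R,D)\le F_0$ from $\sF(R,D)\ge F_0+\Delta$.
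\end{theorem}

\begin{remark}
The theorems exclude every formula that can be evaluated to a prescribed accuracy. An example is any finite succession of maxima and minima, over PMFs on alphabets of computably bounded size, of a computable continuous function. They make no claim about a fixed alphabet or a fixed distortion function, nor about $\sF(R,D)$ just above the rate-distortion function.
\end{remark}

\begin{remark}\label{rem:renyi}
The exponent of exact guessing equals
\begin{equation}\label{eq:renyi}
\sE(R)=\rho\inf_{n\ge1}\frac1n\min_{f_n}\Entr_{1/(1+\rho)}(X^n\mid M,Z^n).
\end{equation}
The infimum in \eqref{eq:renyi} is therefore uncomputable for every rational order in $(0,1)$, whereas for the Shannon entropy it has a single-letter form \cite{RW}. Moreover, no algorithm that lists valid lower bounds on $\sE(R)$ comes within a fixed constant of it for all inputs.
\end{remark}

\begin{IEEEproof}[Proof of Remark~\ref{rem:renyi}]
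By \cite{Arikan}, the least moment for a given helper equals $2^{\rho\Entr_{1/(1+\rho)}(X^n\mid M,Z^n)}$ up to a factor polynomial in $n$. Concatenating helpers shows that the minimum in \eqref{eq:renyi} is subadditive in $n$, and \eqref{eq:renyi} follows. It provides computable upper bounds that converge to $\sE(R)$. Listing them alongside the lower bounds would approximate $\sE(R)$ to within a constant, contrary to Theorem~\ref{thm:exact}.
\end{IEEEproof}

\section{Construction}\label{sec:con}

In this section we associate a finite list of sources with every Turing machine. We pass through three linear coding problems, each built from the previous one.

\subsection{Permutation tests}

An \emph{action} of a finite alphabet $\Sigma$ assigns to each $\sigma\in\Sigma$ a permutation $\pi_\sigma$ of a common nonempty finite set. It extends to words by $\pi_{\sigma w}=\pi_\sigma\circ\pi_w$, with the empty word $\nil$ acting as the identity. Given a finite set $\set W_0$ of nonempty words, the \emph{pattern} of a point $v$ is $\{w\in\set W_0\colon\pi_w(v)=v\}$.

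\begin{lemma}[{\cite[Thms.~7.3--7.4]{BCLV}, \cite[Thm.~2.31]{BCV}; see \cite[Prop.~2]{Xiao}}]\label{lem:test}
From a Turing machine one can compute $\Sigma$, $\set W_0$, a family $\set A$ of allowed patterns, and a rational $\epsilon_0>0$ with the following properties. If the machine halts, then in some action every point has an allowed pattern. If it does not, then in every action at least a fraction $\epsilon_0$ of the points have patterns that are not allowed.
\end{lemma}

The cited statement differs from this one in two harmless ways. First, it draws a random predicate of the pattern; we allow the patterns that satisfy all predicates of positive probability. Second, its words may contain inverses. We replace each $\sigma^{-1}$ by a new letter $\bar\sigma$ and require every allowed pattern to contain the word $\bar\sigma\sigma$. If at most a fraction $\epsilon$ of the points fail the new test, then resetting each $\pi_{\bar\sigma}$ to $\pi_\sigma^{-1}$ leaves at most a fraction $\epsilon(1+\sum_w|w|)$ that fail the old one. We may assume that $\set W_0$ and $\set A$ are nonempty, because otherwise the lemma itself tells us whether the machine halts.

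\subsection{Linear systems}

Let $\F$ be a finite field, and let a source letter $V$ be uniform on $\F^\nu$. A \emph{request} $s$ consists of two lists $Z_s$ and $X_s$ of linear forms in $V$, which together are linearly independent, and of an integer \emph{quota} $g_s$ with $0\le g_s\le|X_s|$. We say that $s$ \emph{knows} $Z_s$ and \emph{wants} $X_s$. The quota is \emph{full} if $g_s=|X_s|$. The \emph{blank} request knows nothing and wants nothing. A \emph{receiver} is a PMF on requests, and its requests are those of positive probability. A \emph{system} is a finite family of receivers together with a rate. Rates and entropies in a system are measured in symbols of its field.

For achievability we use \emph{codes}, i.e., linear maps $f$ on $(\F^\nu)^n$. Given requests $s_1,\ldots,s_n$, a form wanted by $s_i$ is \emph{determined} if its value at $v_i$ is a function of $f(v^n)$ and $Z_{s_1}(v_1),\ldots,Z_{s_n}(v_n)$. The \emph{surplus} of the request sequence is the number of determined wanted forms minus $\sum_ig_{s_i}$. A code \emph{serves} a set of requests if every sequence made of these requests and of blanks has surplus at least $-\nu$ times the number of blanks. This property is preserved when the code is applied to several consecutive blocks.

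For the converse, let $\bV=V^n$ be IID, and let $U$ be any finite-valued chance variable jointly distributed with it. For a receiver $j$, draw requests $S_1,\ldots,S_n$ IID from $j$, independently of $(U,\bV)$. Put $\bX_j=(X_{S_i}(V_i))_{i=1}^n$ and $\bZ_j=(Z_{S_i}(V_i))_{i=1}^n$. \emph{Every information quantity that contains $\bX_j$ or $\bZ_j$ is tacitly conditioned on $S^n$.} With $\bar g_j$ denoting the mean quota, define
\begin{equation}
\gamma_j(U)\triangleq\frac1n\Info(U;\bX_j\mid\bZ_j)-\bar g_j.
\end{equation}

The first two systems are over the field $\F$ with $2^\kappa$ elements. No dimension, rate, or number of receivers in the three systems will depend on the size of the field.

\subsection{The first system}

This system encodes the permutation test. Let $\set W$ consist of all words, including $\nil$, that are no longer than the longest word of $\set W_0$. The set of \emph{colors} is $\set C=\set A\times[1:2|\set W_0|+1]$, so each color names an allowed pattern. Let $r$ be the integer that will be supplied by Lemma~\ref{lem:c1}, and put
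\begin{equation}
K=r(2r|\set C|+1),\qquad\nu_1=2rK|\set W|,\qquad R_1=\nu_1-2rK+2r|\set C|.
\end{equation}
A letter has $K$ \emph{slots}. Each slot holds vectors $a^w,b^w\in\F^r$ for every $w\in\set W$, so the dimension is $\nu_1$. The rate is $R_1$. We fix a \emph{slot coloring} $[1:K]\to\set C$; the finitely many colorings will give the list of sources. There are four kinds of receivers. Those of the first three kinds have a single request, with full quota.
\begin{enumerate}
\item For each $w\in\set W$, one receiver knows $a^w$ and wants all $a^{w'}$, $w'\ne w$, in all slots. Another does the same with $b$.
\item For each color $c$ and each $w\in\set W_0$ in its pattern, a receiver knows nothing and wants $a^w-a^\nil$ in the slots of color $c$.
\item For each color $c$ and each $w\in\set W_0$ outside its pattern, a receiver knows $a^w$ in the slots of other colors and wants $a^\nil$ in the slots of color $c$.
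\item For each $\sigma\in\Sigma$ and word $w$ with $\sigma w\in\set W$, a receiver marks each slot independently with probability $1/2$. It knows $(a^w,b^\nil)$ in the marked slots. In every slot it wants one nonzero linear form in $(a^{\sigma w},b^\sigma)$, drawn uniformly and independently. Its quota is the number of marked slots.
\end{enumerate}
The number $k_1$ of receivers depends only on the test. At blocklength $n$, we call the elements of $\set P=[1:K]\times[1:n]$ \emph{points} and regard each $a^w$ and $b^w$ as an array indexed by $\set P$.

\subsection{The second system}

This system arranges receivers in a sequence of \emph{levels}. Its purpose is to pair each receiver of the first system with one that knows nothing, in such a way that the two can be mixed without harm. Put
\begin{equation}
h=24\nu_1,\qquad Q=4h+2,\qquad m=2\nu_1k_1Q,\qquad L=m+2.
\end{equation}
A letter is $V=(V',\phi,\psi)$. Here $V'=(V^1,\ldots,V^Q)$ consists of $Q$ letters of the first system. Each of $\phi=(\phi^1,\ldots,\phi^h)$ and $\psi=(\psi^1,\ldots,\psi^h)$ consists of $h$ matrices of size $m\times m$ over $\F$, with the diagonals omitted. We write $\phi_\ell^e$ for the $\ell$-th row of $\phi^e$, $\phi_\ell$ for $(\phi_\ell^e)_{e=1}^h$, and $\partial\phi$ for the list of all differences $\phi^e_{\ell\ell'}-\phi^e_{\ell'\ell}$ with $\ell<\ell'$; likewise for $\psi$. The dimension and the rate are
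\begin{equation}
\nu_2=Q\nu_1+2hm(m-1),\qquad R_2=QR_1+hm(m-1).
\end{equation}
Assign each pair $(q,j)$, where $q\in[1:Q]$ and $j$ is a receiver of the first system, to $2\nu_1$ of the levels $1,\ldots,m$, one pair per level. A level $\ell$ with pair $(q,j)$ has two receivers, which carry weights.
\begin{itemize}
\item The \emph{working} receiver has weight $1/(2\nu_1)$. It draws $s$ from $j$, knows $Z_s(V^q)$ and $\phi_\ell$, wants $X_s(V^q)$, and has quota $g_s$.
\item The \emph{idle} receiver has weight $1-1/(2\nu_1)$. It knows nothing and has quota zero. For each $e\in[1:h]$ it wants one nonzero linear form in $\psi^e_\ell$, drawn uniformly and independently.
\end{itemize}
The last two levels have one receiver each, of weight one and with full quota. That of level $m+1$ knows $(V',\partial\psi)$ and wants $\partial\phi$. That of level $m+2$ knows $(V',\partial\psi,\phi)$ and wants the entries of $\psi$ above the diagonals.

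\subsection{The third system}

This system makes it harmless to mix different levels. Put
\begin{equation}
\mu=24L^2,\qquad J=\nu_2^2\mu^2,\qquad N=LJ,\qquad C=\mu J^2/4=6N^2.
\end{equation}
The system is over the field $\F_0$ with $2^\lambda$ elements. We take $\kappa=C\lambda$ and fix a basis of $\F$ over $\F_0$, so that every linear form over $\F$ splits into $C$ \emph{coordinates}, which are linear forms over $\F_0$.

A letter is $V=(V'',W)$, where $V''$ is a letter of the second system and $W$ consists of $N$ \emph{layers} of $N^2$ symbols each. The dimension and the rate are
\begin{equation}
\nu_3=C\nu_2+N^3,\qquad R_3=CR_2+\sum_{\beta=1}^N(\beta^2+1).
\end{equation}
We call $t\in[1:N]$ a \emph{rung} of level $\lceil t/J\rceil$ and write $u=N+1-t$. Let $W_t$ consist of the symbols in positions $(u-1)^2+1,\ldots,u^2$ of all layers. For real $t$, let $\omega(t)$ be $\mu$ times the distance from $t$ to the nearest multiple of $J$. Since $J$ is even, the values of $\omega$ on the rungs of any one level add up to $C$. For each level we can thus partition $[1:C]$ into sets $\set I_t$, one for each of its rungs, with $|\set I_t|=\omega(t)$.

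There is a receiver $(t,j)$ for every rung $t$ and every receiver $j$ of its level. It draws $s$ from $j$. It knows $W_1,\ldots,W_{t-1}$ and $Z_s(V'')$. It wants $W_t$ and the coordinates in $\set I_t$ of every form of $X_s(V'')$. Its quota is
\begin{equation}\label{eq:quota}
t(2u-1)+\omega(t)g_s.
\end{equation}
Let $k_3$ be the number of these receivers and $\set S$ the set of all their requests. Some requests in $\set S$ know nothing, namely the idle ones of rung $1$. From now on we assume $\lambda\ge2\nu_3$. This implies $\lambda\ge N^2$ and $\kappa\ge\max\{r,2m\}$.

\subsection{The sources}

For $s\in\set S$ let $o_s=\nu_3-|X_s|+g_s$, so that $0\le o_s\le\nu_3$. Put
\begin{equation}
\theta=\nu_3+3N,\qquad R=\lambda R_3,\qquad D=\theta+1.
\end{equation}
Let $V$ be a letter of the third system. Independently of it, draw one of the $k_3$ receivers uniformly, and draw a request $S$ from that receiver.

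\emph{Source I} has $Y=V$ and $Z=(S,Z_S(V))$. The string $X$ consists of $X_S(V)$ followed by $o_S$ independent uniform symbols of $\F_0$.

\emph{Source II} uses independent uniform keys $\Gamma_s$, $s\in\set S$, of $\chi=4\nu_3(R+\lambda+1)$ bits each. It has
\begin{equation}
X=Y=\big(V,(\Gamma_s)_{s\in\set S}\big),\qquad Z=\big(S,Z_S(V),\Gamma_S\big).
\end{equation}
A reconstruction is a triple $(s,\xi,\hat\Gamma)$ with $s\in\set S$, $\xi\in\F_0^{|X_s|}$, and $\hat\Gamma\in\{0,1\}^\chi$. If $\hat\Gamma=\Gamma_s$, its distortion is $o_s$ plus the Hamming distance between $\xi$ and $X_s(V)$. Otherwise its distortion is $2\nu_3$. The distortion thus never exceeds $2\nu_3$, and $D\ge\max_x\min_{\hat x}d(x,\hat x)$.

Finally, we make the laws strictly positive. With probability $\eta$ a letter is \emph{corrupted}: the triple $(X,Y,Z)$ of Source~I, or the pair $(X,Z)$ of Source~II, is replaced by a uniform element of the product alphabet. (In Source~II we keep $Y=X$.) We take a rational $\eta\in(0,1/2]$ so small that
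\begin{equation}\label{eq:eta}
\eta(|\set X||\set Y|)^\rho\le1\ \text{ for Source I},\qquad 2\eta^{1/(5\nu_3)}|\hat{\set X}|^\rho\le1\ \text{ for Source II}.
\end{equation}
Below, $\sE(R)$ refers to Source~I, and $\sE(R,D)$ and $\sF(R,D)$ refer to Source~II.

\section{Achievability}

Throughout this section the machine halts. We prove that, for some slot coloring,
\begin{equation}\label{eq:yes}
\sE(R)\le\rho\lambda\theta+\rho+1,\qquad\sE(R,D)=0,\qquad\sF(R,D)\ge\frac{\log(1/\eta)}{5\nu_3}-1.
\end{equation}

\begin{lemma}\label{lem:a1}
For some slot coloring, there is a code of rate $R_1$ that serves the requests of each receiver of the first system.
\end{lemma}

\begin{proof}
Take an action in which all patterns are allowed, and let $n$ be its number of points. Join $v$ to $\pi_w(v)$ whenever $w\in\set W_0$ and $\pi_w(v)\ne v$. This graph has degree at most $2|\set W_0|$, so it has a proper coloring by $[1:2|\set W_0|+1]$. Together with the patterns, this gives each point a color in $\set C$. Let $n_c$ points have color $c$.

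Choose a slot coloring with at least $\lceil(K-|\set C|)n_c/n\rceil$ slots of each color $c$; these numbers add up to at most $K$. Embed $K-|\set C|$ disjoint copies of the action in $\set P$, preserving colors. Let all permutations fix the remaining $n|\set C|$ \emph{spare} points. The code consists of
\begin{equation}
a^w_{\pi_w(v)}-a^\nil_v\quad\text{and}\quad b^w_{\pi_w(v)}-b^\nil_v,\qquad v\in\set P,\ w\in\set W\setminus\{\nil\},
\end{equation}
and of $a^\nil_v$ and $b^\nil_v$ for the spare points $v$. Its rate is $R_1$, and it determines everything at the spare points.

Suppose first that there are no blanks. All forms wanted by a receiver of the first or second kind are then determined. The same holds for the third kind, because a nonspare point $v$ of color $c$ is moved by $\pi_w$ to a point of another color. For the fourth kind, a mark at $v$ determines $(a^{\sigma w},b^\sigma)$ at $\pi_\sigma(v)$, and hence the form wanted there. The surplus is thus nonnegative.

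A blank letter affects $K$ points. Each of them costs at most $r|\set W|$ forms for the first kind, none for the second, $r$ for the third, and one for the fourth. The loss per blank is therefore at most $\nu_1$.
\end{proof}

We keep this slot coloring for the rest of the section.

\begin{lemma}\label{lem:a2}
There is a code of rate $R_2$ that serves, for each level of the second system, the set of all requests of that level.
\end{lemma}

\begin{proof}
Let $n$ be the square of the blocklength in Lemma~\ref{lem:a1}. For every square $n$, the Margulis--Gabber--Galil graph on $n$ vertices is given by eight permutations and has second eigenvalue at most $5\sqrt2$ \cite{GG}, \cite[Thm.~8.2]{HLW}. Its edge expansion is hence at least $(8-5\sqrt2)/2>1/3$. Repeating each permutation $3\nu_1$ times yields permutations $\tau_1,\ldots,\tau_h$ of $[1:n]$ such that
\begin{equation}\label{eq:exp}
\big|\{(i,e)\colon i\in A,\ \tau_e(i)\notin A\}\big|\ge\nu_1\min\{|A|,n-|A|\},\qquad A\subseteq[1:n].
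\end{equation}
Apply the code of Lemma~\ref{lem:a1} to each of the $Q$ copies. For all $i$ and $e$, also send the difference between the matrix $\psi^e$ of letter $i$ and the matrix $\phi^e$ of letter $\tau_e(i)$. The rate is $R_2$.

At levels $m+1$ and $m+2$ every wanted form is determined, except for at most $hm(m-1)/2$ per blank. At a level $\ell\le m$, let $A$ be the set of idle letters and $n_0$ the number of blanks. Treating the idle letters as blank in Lemma~\ref{lem:a1}, and recalling that no quota exceeds $\nu_1$, we see that the working letters have total surplus at least
\begin{equation}
-\nu_1\min\{|A|+n_0,\,n-|A|\}.
\end{equation}
The $e$-th form of an idle letter $i$ is determined whenever $\tau_e(i)$ is a working letter. By \eqref{eq:exp}, the idle letters have total surplus at least $\nu_1\min\{|A|,n-|A|\}-hn_0$. The sum of the two bounds is at least $-(\nu_1+h)n_0\ge-\nu_2n_0$.
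\end{proof}

\begin{lemma}\label{lem:a3}
There is a code of rate $R_3$, of some blocklength $n$, for which every sequence in $\set S^n$ has surplus at least $-3Nn$.
\end{lemma}

\begin{proof}
Apply the code of Lemma~\ref{lem:a2} to $V''$. Encode the $nN^2$ symbols of layer $\beta$ by $n(\beta^2+1)$ linear forms whose common kernel contains no nonzero vector of weight at most $n\beta^2$. Random forms have this property with positive probability, because there are fewer than $2^{nN^2}|\F_0|^{n\beta^2}\le|\F_0|^{n(\beta^2+1)}$ such vectors. The rate is $R_3$.

Let the requests have rungs $t_1,\ldots,t_n$, with empirical mean $\bar t$ and standard deviation $\varsigma$. Let $\bar u$ and $u_*$ be the mean and the root mean square of the numbers $u_i=N+1-t_i$, so that $u_*^2-\bar u^2=\varsigma^2$. We treat the two terms of \eqref{eq:quota} separately.

Each layer has $nu_*^2$ unknown symbols. Every layer $\beta\ge u_*$ is thus determined, and there are at least $N-u_*$ such layers. The surplus per letter on $W$ is therefore at least
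\begin{align}
(N-u_*)(2\bar u-1)-\frac1n\sum_i(N+1-u_i)(2u_i-1)&=2u_*(u_*-\bar u)+u_*-3\bar u+1\nonumber\\
&\ge\varsigma^2-2N,\label{eq:bonus}
\end{align}
where we used $\bar u\le u_*\le N$.

Turning to $V''$, call a letter \emph{inner} if its level is $\lceil\bar t/J\rceil$, and \emph{outer} otherwise. Regard the outer letters as blank, and let $e_i$ be the resulting surplus of an inner letter $i$ in the second system. Then $|e_i|\le\nu_2$, and by Lemma~\ref{lem:a2} the sum of the $e_i$ is at least $-\nu_2$ times the number of outer letters. The surplus on $V''$ in the third system is at least
\begin{align}
\sum_{\text{inner}}\omega(t_i)e_i-\nu_2\sum_{\text{outer}}\omega(t_i)
&\ge-\nu_2\sum_{\text{inner}}|\omega(t_i)-\omega(\bar t)|-\nu_2\sum_{\text{outer}}\big(\omega(t_i)+\omega(\bar t)\big)\nonumber\\
&\stackrel{(a)}{\ge}-\nu_2\mu\sum_i|t_i-\bar t|\ \ge\ -n\nu_2\mu\varsigma,\label{eq:loss}
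\end{align}
where (a) holds because $\omega$ is $\mu$-Lipschitz and, for an outer letter, a multiple of $J$ lies between $t_i$ and $\bar t$. By \eqref{eq:bonus} and \eqref{eq:loss}, the total surplus per letter is at least $\varsigma^2-\nu_2\mu\varsigma-2N\ge-J/4-2N\ge-3N$.
\end{proof}

By the definition of $o_s$, Lemma~\ref{lem:a3} says that for every sequence in $\set S^n$,
\begin{equation}\label{eq:undet}
(\text{number of wanted forms that are not determined})+\sum_{i=1}^no_{s_i}\le n\theta.
\end{equation}

\begin{proof}[Proof of \eqref{eq:yes}]
In both sources the helper applies the code of Lemma~\ref{lem:a3} to consecutive blocks of $V^n$. A bounded number of letters may be left over. They cost a constant factor in the number of exact guesses and a constant in the total distortion, and we ignore them below.

Consider Source~I. Given $(M,Z^n)$, the set of corrupted letters, and the values of $(X_i,Y_i)$ at those letters, the guesser knows $Z_{S_i}(V_i)$ for all $i$. By \eqref{eq:undet}, at most $2^{n\lambda\theta}$ candidates for $X^n$ then remain. Let it go through all these hypotheses in increasing order of the number of corrupted letters. If the true number is $N_{\mathrm c}$, then
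\begin{equation}
G_n\le2^n(|\set X||\set Y|)^{N_{\mathrm c}}2^{n\lambda\theta}.
\end{equation}
Since $N_{\mathrm c}$ is binomial, \eqref{eq:eta} gives $\E[(|\set X||\set Y|)^{\rho N_{\mathrm c}}]\le2^n$. This proves the first claim.

Consider Source~II. Among the sequences that the code maps to $M$, the decoder picks a $\tilde v^n$ for which $Z_{S_i}(\tilde v_i)$ contradicts its observation at the fewest letters. At letter $i$ it outputs $S_i$, $X_{S_i}(\tilde v_i)$, and the key that it observed. Suppose that $N_{\mathrm c}\le n/(5\nu_3)$. Outside an exceptional set of at most $2n/(5\nu_3)$ letters, the letters are uncorrupted and satisfy $Z_{S_i}(\tilde v_i)=Z_{S_i}(V_i)$. On the exceptional set, replace the requests by one in $\set S$ that knows nothing. Every form that is determined for the new sequence has the same value on $\tilde v^n$ as on $V^n$. By \eqref{eq:undet}, the total distortion is at most $n\theta+4n/5$, which is below $nD$ by $n/5$.

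For large $n$, the excess-distortion probability is thus at most $\Pr[N_{\mathrm c}>n/(5\nu_3)]\le2^n\eta^{n/(5\nu_3)}$. This proves the third claim. If the decoder's output is used as the first guess, then \eqref{eq:eta} gives $\E[G_n^\rho]\le2$, which proves the second.
\end{proof}

\section{Converse}

Throughout this section, except for its final paragraph, the machine does not halt. We prove that, for every slot coloring,
\begin{equation}\label{eq:no}
\sE(R)\ge\rho\lambda(\theta+3)-\log(2k_3),\qquad\sE(R,D)\ge\rho\lambda-\log(2k_3),\qquad\sF(R,D)\le\log(2k_3).
\end{equation}

For an array $z$ and a random set $B$ of its indices, we write $z[B]$ for the pair $(B,(z_v)_{v\in B})$. The next lemma, proved in Appendix~\ref{app:hash}, is an entropy version of distributed leftover hashing \cite{Wull}. It says that random forms of the entries of an array can be predicted only by nearly knowing some of the entries.

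\begin{lemma}\label{lem:hash}
Let $z=(z_1,\ldots,z_p)$ be random vectors over $\F$, jointly distributed with $U$. Let $\xi_1,\ldots,\xi_p$ be uniform nonzero linear forms, independent of each other and of $(z,U)$. There is a set $B\subseteq[1:p]$, which is a function of $(z,U)$, such that
\begin{equation}
p-\Entr\big(\xi_1(z_1),\ldots,\xi_p(z_p)\mid U,\xi_1,\ldots,\xi_p\big)\le\E|B|-\Entr(z[B]\mid U)+2p/\kappa.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:c1}
From the test and $\epsilon_0$ one can compute an $r$ for which the following holds whenever the machine does not halt. For every $\kappa\ge r$, slot coloring, $n$, and $U$, the first system satisfies
\begin{equation}\label{eq:c1}
\frac1n\Info(U;\bV)-\sum_j\gamma_j(U)\ge R_1+1.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:c1} fails. We construct an action on $\set P$ in which only a fraction $O(1/r)$ of the points have patterns that are not allowed. All implied constants can be computed from $(\Sigma,\set W_0,\set A)$ alone, so this contradicts Lemma~\ref{lem:test} for a computable $r$. Let $p=|\set P|=Kn$.

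\emph{Step 1: Each array is nearly uniform given $U$.} For a receiver $j$ of the first three kinds, put $\delta_j=-n\gamma_j(U)=\Entr(\bX_j\mid\bZ_j,U)\ge0$. Given $w,w'\in\set W$, let $j'$ and $j''$ be the receivers of the first kind that know $a^w$ and $b^{w'}$. Then $\Entr(\bV\mid a^w,b^{w'},U)\le\delta_{j'}+\delta_{j''}$, and so
\begin{equation}
\Info(U;\bV)+\delta_{j'}+\delta_{j''}\ge\Info(U;a^w,b^{w'})+n(\nu_1-2rK).
\end{equation}
Since $R_1+1=\nu_1-2rK+K/r$, the failure of \eqref{eq:c1} implies
\begin{equation}\label{eq:slack}
\Info(U;a^w,b^{w'})+\sum_{j\ne j',j''}\delta_j<\frac pr+n\sum_{j\text{ of the fourth kind}}\gamma_j(U).
\end{equation}
Each $n\gamma_j(U)$ on the right is at most $p$. Letting $w$ and $w'$ vary, we find that every $\Info(U;a^w,b^{w'})$ and every $\delta_j$ is $O(p)$. Writing $a=(a^w)_{w\in\set W}$ and $b=(b^w)_{w\in\set W}$, we also obtain
\begin{equation}\label{eq:indep}
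\Info(a;b\mid U)\le\Info(U;a^\nil,b^\nil)+\Entr(a\mid a^\nil,U)+\Entr(b\mid b^\nil,U)=O(p).
\end{equation}

Let $z$ and $z'$ be any of the arrays $a^w$ and $b^w$. Let $A$ and $B$ be random subsets of $\set P$, which may depend on $(U,\bV)$. Write
\begin{equation}
z[A]\to z'[B]\quad\text{if}\quad\Entr(z'[B]\mid z[A],U)=O(p).
\end{equation}
Appendix~\ref{app:rules} derives the following rules from $\Info(U;z)=O(p)$. We apply them a number of times that depends only on the test.
\begin{itemize}
\item[(i)] The relation is transitive. It persists if $B$ is changed on a set of expected size $O(p/r)$.
\item[(ii)] It implies $\E|B|\le\E|A|+O(p/r)$. If $z'=z$, it implies $\E|B\setminus A|=O(p/r)$.
\item[(iii)] If it holds for $(A_1,B_1)$ and $(A_2,B_2)$, then it holds for $(A_1\cup A_2,B_1\cup B_2)$ and $(A_1\cap A_2,B_1\cap B_2)$.
\end{itemize}

\emph{Step 2: A map on subsets.} Call a random set \emph{fair} if it is uniform over the subsets of $\set P$ and independent of $(U,\bV)$. Let $j$ be the receiver of the fourth kind that belongs to $(\sigma,w)$. Its set $A$ of marked points is fair. Apply Lemma~\ref{lem:hash} to the array $(a^{\sigma w},b^\sigma)$, with $U'=(U,a^w[A],b^\nil[A])$ in place of $U$. This gives a set $B=\Phi(A)$, where the map $\Phi$ is a function of $(U,\bV)$, such that
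\begin{equation}\label{eq:phi}
n\gamma_j(U)\le\E|B|-p/2-\Entr\big(a^{\sigma w}[B],b^\sigma[B]\mid U'\big)+2p/r.
\end{equation}
The left side is at least $-p/2$, so the entropy on the right is $O(p)$. A subset of $\set P$ has entropy at most $p$. By \eqref{eq:indep}, conditioning on $b^\nil[A]$ therefore changes the entropy of $a^{\sigma w}[B]$ given $(U,a^w[A])$ by only $O(p)$, and likewise with $a$ and $b$ interchanged. Hence, for every fair $A$,
\begin{equation}\label{eq:fair}
a^w[A]\to a^{\sigma w}[\Phi(A)]\quad\text{and}\quad b^\nil[A]\to b^\sigma[\Phi(A)].
\end{equation}
By (ii) and \eqref{eq:phi}, $n\gamma_j(U)\le O(p/r)$ for every receiver of the fourth kind. By \eqref{eq:slack}, these quantities add up to at least $-p/r$. Each is thus at least $-O(p/r)$, and \eqref{eq:phi} yields $\E|\Phi(A)|\ge p/2-O(p/r)$.

Let $A$ and $A'$ be fair, and otherwise arbitrarily coupled. By (ii) and (iii),
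\begin{align}
\E|\Phi(A)\cup\Phi(A')|&\le\E|A\cup A'|+O(p/r),\\
\E|\Phi(A)\cap\Phi(A')|&\le\E|A\cap A'|+O(p/r).
\end{align}
The left sides add up to at least $p-O(p/r)$, and the right sides to $p+O(p/r)$. Both inequalities are thus equalities up to $O(p/r)$. Subtracting them gives
\begin{equation}\label{eq:iso}
\big|\,\E|\Phi(A)\sd\Phi(A')|-\E|A\sd A'|\,\big|=O(p/r).
\end{equation}

\emph{Step 3: From the map to a permutation.} For fixed $(U,\bV)$ and $v\in\set P$, encode the event $v\in\Phi(A)$ as a $\pm1$-valued function of the $\pm1$-valued indicator vector of $A$. Let $\Lambda_i$ be its Fourier weight at degree $i$, averaged over $v$ and $(U,\bV)$. Obtain $A'$ from $A$ by flipping each point independently with probability $(1-\vartheta)/2$. Then \eqref{eq:iso} reads
\begin{equation}
\Big|\sum_i\Lambda_i\vartheta^i-\vartheta\Big|=O(1/r).
\end{equation}
Taking $\vartheta=0$ gives $\Lambda_0=O(1/r)$. Taking $\vartheta=1/2$ then gives $\Lambda_1/2+(1-\Lambda_1)/4\ge1/2-O(1/r)$, so $\Lambda_1\ge1-O(1/r)$.

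The Friedgut--Kalai--Naor theorem \cite{FKN}, \cite[Sec.~2.5]{OD} states that a $\pm1$-valued function with weight $1-\epsilon$ at degree one differs from some coordinate, or from its negative, with probability at most an absolute constant times $\epsilon$. Applying it to each $v$, we obtain a map $\iota\colon\set P\to\set P$ and a set $\Omega\subseteq\set P$, both functions of $(U,\bV)$, such that for fair $A$,
\begin{equation}
\E\big|\Phi(A)\sd\iota^{-1}(A)\sd\Omega\big|=O(p/r).
\end{equation}
Let $T_0$ be the complement of the range of $\iota$. The set $A\sd T_0$ is fair and has the same preimage as $A$, so \eqref{eq:iso} gives $\E|T_0|=O(p/r)$. Changing $\iota$ at $|T_0|$ points makes it a bijection, whose inverse we call $\pi_{\sigma,w}$. By (i), \eqref{eq:fair} holds with $\pi_{\sigma,w}(A)\sd\Omega$ in place of $\Phi(A)$.

Now let $T$ be an arbitrary random subset of $\set P$. Take $A$ uniform and independent of $(U,\bV,T)$, and let $A'=A\sd T^{\mathrm c}$. The sets $A$, $A'$, and their complements are all fair, and
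\begin{equation}
T=(A\cap A')\cup(A^{\mathrm c}\cap A'^{\,\mathrm c}).
\end{equation}
The same combination of their four images under $A\mapsto\pi_{\sigma,w}(A)\sd\Omega$ equals $\pi_{\sigma,w}(T)$. By (iii),
\begin{equation}\label{eq:allT}
a^w[T]\to a^{\sigma w}[\pi_{\sigma,w}(T)]\quad\text{and}\quad b^\nil[T]\to b^\sigma[\pi_{\sigma,w}(T)].
\end{equation}

\emph{Step 4: The action passes the test.} Define an action on $\set P$, depending on $(U,\bV)$, by $\pi_\sigma=\pi_{\sigma,\nil}$. For fair $T$, the second relation in \eqref{eq:allT} and (iii) give $b^\nil[T]\to b^\sigma[\pi_\sigma(T)\cup\pi_{\sigma,w}(T)]$. By (ii), $\E|\pi_{\sigma,w}(T)\setminus\pi_\sigma(T)|=O(p/r)$. This expectation is a quarter of the expected number of points at which the two permutations differ. By (i), we may thus replace $\pi_{\sigma,w}$ by $\pi_\sigma$ in \eqref{eq:allT} and compose the relations. For every $w\in\set W$ and every random $T$, this gives
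\begin{equation}\label{eq:words}
a^\nil[T]\to a^w[\pi_w(T)].
\end{equation}

Let $\set P_c$ be the set of points of color $c$, and let $w\in\set W_0$. Suppose that $w$ is in the pattern of $c$. The receiver of the second kind has $\delta_j=O(p)$, so \eqref{eq:words} implies $a^\nil[T]\to a^\nil[\pi_w(T)\cap\set P_c]$. For fair $T$, (ii) gives $\E|(\pi_w(T)\cap\set P_c)\setminus T|=O(p/r)$. This is a quarter of the expected number of points of $\set P_c$ that $\pi_w$ moves.

Suppose that $w$ is not in the pattern of $c$, and take $T=\pi_w^{-1}(\set P\setminus\set P_c)$. Then \eqref{eq:words} and the receiver of the third kind give $a^\nil[T]\to a^w[\set P\setminus\set P_c]\to a^\nil[\set P_c]$. By (ii), $\E|\set P_c\setminus T|=O(p/r)$. The set $\set P_c\setminus T$ contains every point of $\set P_c$ that $\pi_w$ fixes.

Summing over $c$ and $w$, the expected number of points whose pattern differs from that of their color is $O(p/r)$. Some value of $(U,\bV)$ therefore yields the required action.
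\end{proof}

Let $\alpha_j$ denote the weight of receiver $j$ of the second system.

\begin{lemma}\label{lem:c2}
In the second system, let $U_0,\ldots,U_L$ be jointly distributed with $\bV$, each a function of the next. Define
\begin{equation}
\Psi_\ell\triangleq\sum_{j\text{ of level }\ell}\alpha_j\Big(\Info(U_\ell;\bX_j,\bZ_j)-\Info(U_{\ell-1};\bZ_j)-n\bar g_j\Big).
\end{equation}
Then $\Info(U_L;\bV)-\sum_{\ell=1}^L\Psi_\ell\ge n(R_2+1)$.
\end{lemma}

\begin{proof}
Let $U=U_m$, and let $\phi$ and $\psi$ now denote the matrices of all $n$ letters. We repeatedly use the independence of $\bV'$, $\phi$, and $\psi$. The last two levels give
\begin{align}
&\Info(U_L;\bV)-\Psi_{m+2}-\Psi_{m+1}\nonumber\\
&\quad=\Info(U_{m+1};\phi\mid\bV',\partial\psi,\partial\phi)+\Info(U;\bV',\partial\psi)+nhm(m-1)\nonumber\\
&\quad\ge\Info(U;\phi\mid\bV',\partial\phi)+\Info(U;\bV')+\Info(U;\partial\psi)+nhm(m-1).\label{eq:last}
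\end{align}

Consider next the working receiver of a level $\ell$ with pair $(q,j)$. Let $\bX$, $\bZ$, and $\gamma_j^q$ refer to receiver $j$ of the first system, acting on the $q$-th copy. Then
\begin{align}
&\Info(U_\ell;\bX,\bZ,\phi_\ell)-\Info(U_{\ell-1};\bZ,\phi_\ell)-n\bar g_j\nonumber\\
&\quad\le\Info(U_\ell;\bZ\mid U_{\ell-1})+\Info(U_\ell;\bX\mid\bZ)-n\bar g_j+\Info(U_\ell;\phi_\ell\mid\bX,\bZ)\nonumber\\
&\quad\stackrel{(a)}{\le}\Info(U_\ell;\bV'\mid U_{\ell-1})+n\gamma_j^q(U)+\Info(U;\phi_\ell\mid\bV',\partial\phi),
\end{align}
where (a) holds because $U_\ell$ is a function of $U$, because $(\bX,\bZ)$ is a function of $\bV'$ given the requests, and because $\phi_\ell$ is independent of $(\bV',\partial\phi)$. Given $(\bV',\partial\phi)$, each matrix has one independent uniform symbol for every pair $\{\ell,\ell'\}$, and this symbol appears in exactly two rows. Shearer's inequality \cite{CGFS} thus gives
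\begin{equation}
\sum_{\ell=1}^m\Info(U;\phi_\ell\mid\bV',\partial\phi)\le2\Info(U;\phi\mid\bV',\partial\phi).
\end{equation}
Also, $\sum_{\ell\le m}\Info(U_\ell;\bV'\mid U_{\ell-1})\le nQ\nu_1$. Every pair $(q,j)$ occurs $2\nu_1$ times with weight $1/(2\nu_1)$. The working receivers therefore contribute to $\sum_\ell\Psi_\ell$ at most
\begin{equation}\label{eq:work}
nQ/2+n\sum_{q,j}\gamma_j^q(U)+\Info(U;\phi\mid\bV',\partial\phi).
\end{equation}

For the idle receivers, index the $nh$ matrices of $\psi$ by $v$. Lemma~\ref{lem:hash}, applied to their $\ell$-th rows, bounds the contribution of level $\ell$ by
\begin{equation}
\E|B_\ell|-\Entr(\psi_\ell[B_\ell]\mid U)+2nh/\kappa
\end{equation}
for some random set $B_\ell$. Let $N_v$ be the number of levels $\ell$ with $v\in B_\ell$. The variables $\psi_\ell[B_\ell]$ together reveal $\binom{N_v}{2}$ of the differences in matrix $v$. Hence
\begin{equation}
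\Info(U;\partial\psi)\ge\E\sum_v\binom{N_v}{2}-\sum_{\ell=1}^m\Entr(\psi_\ell[B_\ell]\mid U).
\end{equation}
Since $\sum_\ell|B_\ell|=\sum_vN_v$, $N_v-\binom{N_v}{2}\le1$, and $\kappa\ge2m$, the idle receivers contribute at most
\begin{equation}\label{eq:idle}
\Info(U;\partial\psi)+2nh.
\end{equation}

Subtract \eqref{eq:work} and \eqref{eq:idle} from \eqref{eq:last}, and use $\Info(U;\bV')\ge\sum_q\Info(U;\bV^q)$. Applying Lemma~\ref{lem:c1} to each copy, we obtain
\begin{equation}
\frac1n\Big(\Info(U_L;\bV)-\sum_{\ell=1}^L\Psi_\ell\Big)\ge hm(m-1)+Q(R_1+1)-Q/2-2h=R_2+1.\qedhere
\end{equation}
\end{proof}

\begin{lemma}\label{lem:c3}
In the third system, if $\Info(U;\bV)\le nR_3$, then $\gamma_{(t,j)}(U)\le-5N$ for some receiver $(t,j)$.
\end{lemma}

\begin{proof}
Let $\tilde U_t=(U,\bW_1,\ldots,\bW_t)$, and let $\bX_j^t$ consist of the coordinates of $\bX_j$ in $\set I_t$. Since $\bW$ is independent of $\bV''$, the chain rule expresses the mutual information in $\gamma_{(t,j)}(U)$ as
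\begin{equation}\label{eq:rung}
\Info(U;\bW_t\mid\bW_1,\ldots,\bW_{t-1})+\Info(\tilde U_t;\bZ_j)-\Info(\tilde U_{t-1};\bZ_j)+\Info(\tilde U_t;\bX_j^t\mid\bZ_j).
\end{equation}
Fix $j$ of level $\ell$, and sum \eqref{eq:rung} over the rungs of that level. The two middle terms telescope. The last terms add up to at most $\Info(\tilde U_{\ell J};\bX_j\mid\bZ_j)$, because the $\bX_j^t$ are independent given $\bZ_j$. The quotas \eqref{eq:quota} are summed using $\sum_{t=1}^Nt(2u-1)=\sum_{\beta=1}^N\beta^2$. Let $\Psi_\ell$ be as in Lemma~\ref{lem:c2} for $U_\ell=\tilde U_{\ell J}$, and recall that one symbol of $\F$ is $C$ symbols of $\F_0$. Then
\begin{align}
n\sum_{(t,j)}\alpha_j\gamma_{(t,j)}(U)&\le\Info(U;\bW)+C\sum_{\ell=1}^L\Psi_\ell-n\sum_{\beta=1}^N\beta^2\\
&\stackrel{(a)}{\le}\Info(U;\bW)+\Info(U,\bW;\bV'')-nC(R_2+1)-n\sum_{\beta=1}^N\beta^2\\
&\stackrel{(b)}{\le}n(N-C),
\end{align}
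where (a) is Lemma~\ref{lem:c2}, and (b) holds because the two mutual informations add up to $\Info(U;\bV)\le nR_3$. The weights on the left add up to $N$, and $(N-C)/N=1-6N\le-5N$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:no}]
Fix $n$ and a helper. From here on $j$ denotes a receiver of the third system. Let $\set E_j$ be the event that no letter is corrupted and that all letters draw receiver $j$. Its probability is at least $(2k_3)^{-n}$, and given $\set E_j$ the sequence $Y^n$ is uniform and independent of the requests.

Let $U=M$ for Source~I, and let $U$ consist of $M$ and all keys for Source~II. In both cases $\Info(U;\bV)\le nR_3$. Choose $j$ according to Lemma~\ref{lem:c3}, and condition everything that follows on $\set E_j$. The wanted forms are uniform given the known ones, so
\begin{equation}\label{eq:resid}
\Entr(\bX_j\mid\bZ_j,U)+n\E[o_S]=n\big(\nu_3-\gamma_j(U)\big)\ge n(\theta+3).
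\end{equation}

In Source~I, the left side of \eqref{eq:resid} is $\Entr(X^n\mid M,Z^n)$, in symbols of $\lambda$ bits. The expected logarithm of the number of guesses is at least the entropy, in bits, of the guessed sequence given $(M,Z^n)$, minus $O(\log n)$ \cite[App.~A]{GLMP}. Jensen's inequality and the bound on $\Pr[\set E_j]$ now give the first claim.

In Source~II, let $\hat X^n$ be any reconstruction, jointly distributed with the source, whose entropy given $(M,Z^n)$ is $n\zeta$ symbols with $\zeta\le1$. We show that
\begin{equation}\label{eq:zeta}
\zeta+\E[\bar d(X^n,\hat X^n)]\ge D+1.
\end{equation}
Let $\set T$ be the set of letters at which $\hat X_i$ names a request other than $S_i$ and gives its key correctly. Given $Z^n$, the keys of the requests other than $S_i$ are independent and uniform, and $(\hat X^n,\set T)$ reveals $|\set T|$ of them. Counting in bits, we get $\chi\E|\set T|\le n(R+\lambda\zeta+1)$, so $\E|\set T|\le n/(4\nu_3)$.

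Estimate $X_{S_i}(V_i)$ by the second component of $\hat X_i$ if $\hat X_i$ names $S_i$, and by zero otherwise. Let $d_i$ be the number of wrong symbols. For $i\notin\set T$ we have $d_i+o_{S_i}\le d(X_i,\hat X_i)$, and always $d_i+o_{S_i}\le2\nu_3$. Therefore
\begin{align}
n(\theta+3)&\stackrel{(a)}{\le}n\zeta+\Entr(\bX_j\mid\hat X^n)+n\E[o_S]\\
&\stackrel{(b)}{\le}n\zeta+n\nu_3/\lambda+\E\sum_{i=1}^n(d_i+o_{S_i})\\
&\le n\zeta+n/2+n\E[\bar d(X^n,\hat X^n)]+2\nu_3\E|\set T|,
\end{align}
where (a) follows from \eqref{eq:resid} because $(M,Z^n)$ is a function of $(U,\bZ_j,S^n)$; and (b) follows by describing the positions of the wrong symbols with $n\nu_3$ bits, and then their values. This proves \eqref{eq:zeta}.

If $\hat X^n$ is the successful guess, then $\bar d\le D$, so its entropy given $(M,Z^n)$ is at least $n$ symbols, i.e., $n\lambda$ bits. The second claim follows as the first did. If $\hat X^n=\varphi_n(M,Z^n)$, then $\zeta=0$ and $\E[\bar d]\ge D+1$. Since $d\le2\nu_3$, the probability that $\bar d>D$ given $\set E_j$ is at least $1/(2\nu_3)$. This proves the third claim.
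\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:exact}--\ref{thm:wz}]
The numbers $k_3$, $\nu_3$, and $\theta$ can be computed from the machine and do not depend on $\lambda$, $\eta$, or the slot coloring. Choose $\lambda$ large and then $\eta$ small, so that each bound in \eqref{eq:yes} is separated by more than $\Delta$ from its counterpart in \eqref{eq:no}. Choose rational thresholds accordingly, and construct the sources for all slot colorings. If the machine halts, at least one coloring satisfies \eqref{eq:yes}. If it does not, all satisfy \eqref{eq:no}. A distinguishing algorithm, run on all these sources in parallel with the machine itself, would thus decide the halting problem.
\end{proof}

\appendices

\section{}\label{app:hash}

We prove Lemma~\ref{lem:hash}. Fix a value $(z,u)$ of positive probability. For $T\subseteq[1:p]$, let $P(z_T\mid u)$ be the probability, given $U=u$, that the array agrees with $z$ on $T$. Let $B$ be a set $T$ that maximizes $P(z_T\mid u)|\F|^{|T|-p}$.

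A uniform nonzero form takes the same value on two distinct vectors with probability at most $1/|\F|$. Group the possible arrays according to the set on which they agree with $z$. The conditional probability of the value $(\xi_v(z_v))_{v=1}^p$ given $u$ and the forms, averaged over the forms, is then at most
\begin{equation}
\sum_TP(z_T\mid u)|\F|^{|T|-p}\le2^pP(z_B\mid u)|\F|^{|B|-p}.
\end{equation}
By Jensen's inequality and averaging over $(z,u)$, the entropy on the left side of the lemma is at least
\begin{equation}
\E\big[-\log_{|\F|}P(z_B\mid U)\big]+p-\E|B|-p/\kappa.
\end{equation}
For each $u$, the function $2^{-p}P(z_T\mid u)$ is a PMF on the pairs $(T,z_T)$. Hence
\begin{equation}
\Entr(z[B]\mid U)\le\E\big[-\log_{|\F|}P(z_B\mid U)\big]+p/\kappa.
\end{equation}
Combining the last two bounds proves the lemma.

\section{}\label{app:rules}

We prove Rules (i)--(iii). A subset of $\set P$ has entropy at most $p$, so conditioning on a bounded number of subsets changes any entropy by $O(p)$. For every random set $A$,
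\begin{equation}\label{eq:size}
\big|\Entr(z[A]\mid U)-r\E|A|\big|=O(p).
\end{equation}
Indeed, the upper bound on the entropy follows by counting symbols, and the lower bound from
\begin{equation}
rp-O(p)\le\Entr(z\mid U)\le\Entr(z[A]\mid U)+r(p-\E|A|).
\end{equation}

In Rule (i), transitivity is the triangle inequality for conditional entropy. The second part holds because $\Entr(z'[B']\mid z'[B])\le p+r\E|B'\setminus B|$.

The first part of Rule (ii) follows from \eqref{eq:size} and $\Entr(z'[B]\mid U)\le\Entr(z[A]\mid U)+O(p)$. If $z'=z$, then also $z[A]\to z[A\cup B]$, and the first part gives the second.

In Rule (iii), the claim about unions follows from subadditivity. For intersections, let $\Xi=z'[B_1\cap B_2]$, and let $U^+=(U,A_1,A_2,B_1,B_2)$. By assumption, $\Entr(\Xi,z[A_i]\mid U^+)\le r\E|A_i|+O(p)$ for $i=1,2$. Submodularity and \eqref{eq:size} give
\begin{align}
\Entr(\Xi,z[A_1\cap A_2]\mid U^+)&\le\sum_{i=1}^2\Entr(\Xi,z[A_i]\mid U^+)-\Entr(z[A_1\cup A_2]\mid U^+)\nonumber\\
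&\le r\E|A_1\cap A_2|+O(p).
\end{align}
Subtracting $\Entr(z[A_1\cap A_2]\mid U^+)$ and using \eqref{eq:size} again yields $\Entr(\Xi\mid z[A_1\cap A_2],U)=O(p)$.

\end{document}
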